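# Reversal of the ally principle in project selection with partially verifiable information

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agent knows the payoffs of $N$ i.i.d. projects and can understate, but not overstate, their profits to a principal who must select one. Goel and Hann-Caruthers showed that deterministic truthful mechanisms let the agent choose from a table of projects, and that with two projects and normal payoffs a more aligned agent gets a larger table. We ask whether this ally principle survives with more projects. For two projects it holds whenever profits are atomless and integrable. For every $N\ge3$ it fails for some distribution. With many projects it is reversed. When profits have a positive continuous density on $[0,1]$ and the agent's payoffs satisfy a tail condition, we find an asymptotically optimal mechanism for expected profit. To leading order, every such mechanism has an expected table size that is proportional to the principal's regret and weakly smaller for a more aligned agent. For normal payoffs with correlation $\rho$, the agent effectively chooses among $N^{\rho^2+o(1)}$ projects if $\rho<0$, among $(\log N)^{1+o(1)}$ if $\rho=0$, and among $(\log\log N)^{1+o(1)}$ if $\rho>0$.

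## 1 Introduction

Suppose a firm must award a contract to one of $N$ suppliers and relies on a manager to evaluate them. The manager has preferences of his own. He can suppress evidence that a supplier is profitable, but he cannot invent such evidence. How much freedom should the firm give him? The usual answer is the ally principle: the closer his preferences are to the firm's, the more freedom he should have.

Goel and Hann-Caruthers [5] model this situation. They show that a truthful mechanism puts a set of projects on the table, that this set grows with the reported profits, and that the agent takes his favorite from it. They confirm the ally principle for two projects with bivariate normal payoffs, and conjecture in general terms that their two-project results extend. Their analysis of more projects assumes independent uniform payoffs, so the agent's alignment plays no part in it.

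In this paper we ask how the optimal table depends on alignment when there are more than two projects. We find that the ally principle is special to two projects. In that case it needs no normality, and it holds for both objectives in [5] as long as profits are atomless and integrable. For each $N\geq 3$, there is an example in which all optimal mechanisms violate it.

Our main result is that, for many projects and a broad class of distributions, the opposite principle holds. The reason is that some default project must always be on the table, however unprofitable it is. When excellent projects are plentiful, the principal wants to offer only the very best of them. She offers more only to draw the agent away from the default. An ally is easier to draw away, and so he is offered less.

We prove this over all deterministic truthful mechanisms, for profits with a positive continuous density on $[0,1]$ and agent payoffs with comparable upper tails. An asymptotically optimal table has about $k(p_N)\sqrt N$ projects, where $p_N$ is the default's profit and $k$ is an explicit function. Greater alignment weakly lowers $k$ at every point. We then treat the normal model of [5], which lies outside this class. There the effective table shrinks from a power of $N$ for an opponent, to roughly $\log N$ for a neutral agent, to roughly $\log\log N$ for an ally.

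### 1.1 Related literature

The model and the description of truthful mechanisms come from [5], which builds on the partial verifiability framework of Green and Laffont [6]. Armstrong and Vickers [2] and Guo and Shmaya [7] study project choice when the agent can hide projects. Khodabakhsh, Pountourakis and Taggart [11] give approximation bounds for fixed menus when the agent has a random outside option.

Holmström [8] established the ally principle for interval delegation, and Alonso and Matouschek [1] showed that it can fail for other delegation sets. The closest earlier work is by Kartik, Kleiner and Van Weelden [10]. In their model of veto bargaining, discretion is granted to avert a veto, and the optimal interval shrinks as the agent becomes more aligned. Hu and Lei [9] find a related effect in veto delegation. The idea that discretion can buy off a fallback option is thus already in [10], where the proposer's preferences do not depend on the agent's information. Here the principal does need the agent's information, and the fallback is created by the no-overselling constraint. We show that the number of projects determines which of the two motives for discretion prevails.

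We use Lehmann's accuracy order [12] to compare agents and Myerson's ironing [13] to handle the monotonicity of tables.

Section 2 gives the model. Section 3 considers a fixed number of projects, Section 4 many projects, and Section 5 normal payoffs. Sections 6 and 7 contain remarks and a conclusion. The longer proofs are in the appendix.

## 2 Model

Project $i\in[N]$ gives profit $p_i$ to the principal and payoff $a_i$ to the agent. The pairs $(p_i,a_i)$ are i.i.d. from $F$, and $G$ is the marginal distribution of profit. We assume that the agent's payoff is atomless conditional on profit, so that he is almost surely never indifferent. The agent observes $(p,a)$. He may report any payoffs, and any profits in the support of $G$ that are coordinatewise at most $p$. Mechanisms are deterministic and measurable.

By [5, Theorem 1], a mechanism is truthful exactly when it is a *table mechanism*. This means that there are nonempty sets $f(p)\subset[N]$, with $f(p)\subset f(p')$ whenever $p\le p'$, such that the chosen project $d$ maximizes $a_i$ over $f(p)$.

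Some project is on every table. Otherwise, take for each project a profile at which it is absent; the table at their coordinatewise minimum would be empty. We label such a project $N$ and call it the *default*. A *cutoff mechanism* puts $i<N$ on the table exactly when $p_i\ge c_i$. It has a *single cutoff* if the $c_i$ are equal.

Unless we say otherwise, the principal maximizes expected profit. Equivalently, she minimizes the regret
$$r(f)=\mathbb E\big[\max_i p_i-p_d\big].$$
Let $R_N$ be its infimum over table mechanisms. A sequence $(f_N)$ is *asymptotically optimal* if $r(f_N)/R_N\to1$. In particular, any sequence of optimal mechanisms is asymptotically optimal.

**Definition 2.1.** $F'$ is *more aligned* than $F$ if it is obtained by replacing each $a_i$ with $a_i'=\tau(p_i,a_i)$, where $\tau$ is nondecreasing in its first argument and is continuous and strictly increasing in its second.

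Giving the agent a share of the profit is one example. Another is the normal family, in which $p_i$ is standard normal and
$$a_i=\rho p_i+\sigma Z_i,\qquad \sigma=\sqrt{1-\rho^2},\qquad -1<\rho<1,$$
with $Z_i$ an independent standard normal. Since $a_i/\sigma=(\rho/\sigma)p_i+Z_i$, a larger $\rho$ is more aligned.

## 3 A fixed number of projects

### 3.1 2 projects

With two projects and atomless profits, a cutoff mechanism is optimal, both for expected profit and for the probability of choosing the better project [5, Theorems 2 and 6]. We allow cutoffs in $[-\infty,\infty]$.

**Theorem 1.** *Let $N=2$, let $G$ be atomless with finite mean, and fix either objective. Suppose $F'$ is more aligned than $F$, and $c'$ and $c$ are optimal cutoffs for them. Then $\min\{c,c'\}$ is optimal for $F'$ and $\max\{c,c'\}$ is optimal for $F$. In the normal family, $\rho'>\rho$ implies $c'\le c$.*

*Proof.* Let $v=p_1-p_2$ for the first objective and $v=\operatorname{sign}(p_1-p_2)$ for the second. Relative to always choosing the default, the cutoff $c$ gains
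$$V(c)=\mathbb E\big[\mathbb I_{p_1\ge c}\;v\;\mathbb I_{a_1>a_2}\big].$$
If $p_1>p_2$, then $a_1>a_2$ implies $a_1'>a_2'$. If $p_1<p_2$, then $a_1\le a_2$ implies $a_1'\le a_2'$. So $v\,(\mathbb I_{a_1'>a_2'}-\mathbb I_{a_1>a_2})\ge0$, and $V'-V$ is nonincreasing, where $V'$ is the gain under $F'$. If $c<c'$, then
$$0\ge V'(c)-V'(c')\ge V(c)-V(c')\ge0,$$
which proves the first claim. In the normal family, $v\,(\mathbb I_{a_1'>a_2'}-\mathbb I_{a_1>a_2})$ has positive conditional mean whenever $p_1\ne p_2$. The middle inequality is then strict, which rules out $c<c'$. ∎

For the second objective, this proves the monotonicity that [5, Section 5.2] supports with a plot.

### 3.2 N projects

**Theorem 2.** *For every $N\ge3$ there are $F$ and a more aligned $F'$, with profits uniform on three values $0<1<H$, such that the following holds. Every optimal table for $F$ contains $\{N\}\cup\{i:p_i\ge1\}$. Every optimal table for $F'$ is contained in $\{N\}\cup\{i:p_i=H\}$.*

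*Proof.* Let $H=2-2^{-N}$. Let $a_i=\mu(p_i)+Z_i$, with $Z_i$ uniform on $[0,1]$, $\mu(0)=0$, $\mu(1)=2$ and $\mu(H)=-1$. Let $a_i'=a_i+2p_i$. The first agent ranks profit levels as $1\succ0\succ H$, and the second as $1\succ H\succ0$. All profit profiles are equally likely.

Consider $F$. For $q\in\{0,1,H\}^{N-1}$, let $I(q)$ indicate that $f(q,0)$ contains a project with profit $1$. Relative to always choosing the default, $f$ gains $I(q)$ at $(q,0)$ and nothing at $(q,1)$. By monotonicity it loses at least $(H-1)I(q)$ at $(q,H)$. The total gain is therefore at most $(2-H)\sum_qI(q)$. The single cutoff $1$ attains this bound, and has $I(q)=1$ whenever $q$ has an entry $1$. So an optimal table contains $i<N$ when $p_i=1$ and all other profits are $0$. By monotonicity it contains $i$ whenever $p_i\ge1$.

Now consider $F'$, and compare $f$ with the single cutoff $H$. Call a profile *marked* if $p_N\ne1$ and $f(p)$ contains a project with profit $1$. At unmarked profiles, $f$ gains nothing. At a marked profile, it gains $1$ if no profit equals $H$, and loses $H-1$ otherwise. Let $n\le2^{N-1}-1$ be the number of marked profiles of the first kind. Raising $p_N$ from $0$ to $H$ maps them injectively to marked profiles of the second kind.

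Suppose some $i<N$ is ever on the table with $p_i\le1$. Then the profile with $p_i=1$ and all other profits $H$ is marked. Since $N\ge3$, it is not in the image of the injection. The total gain is then at most
$$n-(n+1)(H-1)=(n+1)2^{-N}-1<0,$$
so $f$ is not optimal. ∎

The preferences in this example are special. The next section shows that with many projects the reversal is typical.

## 4 Many projects

### 4.1 Maximizing expected profit

Write $Q_x(t)=\mathbb P[a_i>t\mid p_i=x]$.

**Definition 4.1.** $F$ is *regular* if:

- $G$ has a continuous, strictly positive density $g$ on $[0,1]$;
- each $Q_x$ is continuous, and there is a continuous $w:[0,1]\to(0,\infty)$ such that $Q_x(t)/Q_1(t)\to w(x)$, uniformly in $x$, as $Q_1(t)$ decreases to $0$ through positive values.

The weight $w(x)$ measures how likely a project with profit $x$ is to be outstanding for the agent, relative to a project with profit $1$. Every continuous, strictly positive density on $[0,1]^2$ is regular. So is $a_i=\theta p_i+Z_i$ with $g$ as above and independent standard Gumbel, logistic or exponential noise. In that case $w(x)=e^{-\theta(1-x)}$.

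Put $\gamma=g(1)$ and $\psi(x)=(1-x)w(x)$. Let $\bar\psi$ be the ironed version of $\psi$: the function $\bar\psi\circ G^{-1}$ is the derivative of the greatest convex minorant of $v\mapsto\int_0^v\psi(G^{-1}(u))\,du$. It is continuous, positive and nondecreasing. Define
$$k(x)=\sqrt{2\gamma\,\bar\psi(x)},\qquad L=\frac{\mathbb E[k(p_N)]}{\gamma}.$$

**Theorem 3.** *Let $F$ be regular.*

1. *We have $\sqrt N R_N\to L$, and the following tables are asymptotically optimal:*
$$f_N^*(p)=\{N\}\cup\Big\{i:\ p_i\ge1-\frac{k(p_N)}{\gamma\sqrt N}\Big\}.$$
2. *Every asymptotically optimal sequence satisfies*
$$\mathbb E\,\Big|\frac{|f_N(p)|}{\sqrt N}-k(p_N)\Big|\to0.$$

The idea of the proof is as follows. A table of size $\kappa\sqrt N$ has two costs. Its members fall short of profit $1$ by at least about $\kappa/(2\gamma\sqrt N)$ on average. Also, a default with profit $x$ is chosen with probability about $w(x)/(\kappa\sqrt N)$. The principal would therefore like to minimize $\kappa/(2\gamma)+\psi(x)/\kappa$ separately for each $x$. But if the table shrank when $x$ rose, the agent would undersell the default. So $\kappa$ must be nondecreasing in $x$, which leads to ironing. The appendix gives the proof for arbitrary table mechanisms.

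### 4.2 Ally principle

**Theorem 4.** *Let $F$ be regular and let $(f_N)$ be asymptotically optimal for it.*

1. *Expected discretion is proportional to regret: $\mathbb E|f_N(p)|\sim\gamma NR_N$.*
2. *Let $F'$ be regular and more aligned than $F$, and let $(f_N')$ be asymptotically optimal for it. Then $k'(x)\le k(x)$ for all $x$. Unless $w'=w$,*
$$\lim_{N\to\infty}\frac{\mathbb E|f_N'(p)|}{\mathbb E|f_N(p)|}<1.$$

*Proof.* By Theorem 3, both sides in part 1 are asymptotic to $\gamma L\sqrt N$.

For part 2, Definition 2.1 gives $Q'_x(\tau(x,t))=Q_x(t)$. Since $\tau(1,t)\ge\tau(x,t)$,
$$\frac{Q_x'(\tau(1,t))}{Q_1'(\tau(1,t))}\le\frac{Q_x(t)}{Q_1(t)}.$$
The two denominators are equal. Letting them decrease to $0$ gives $w'\le w$, and hence $\psi'\le\psi$.

Ironing preserves this inequality, by the max–min formula for isotonic regression [3]:
$$\bar\psi(x)=\sup_{s<x}\ \inf_{t>x}\ \mathbb E[\psi(p_N)\mid s\le p_N\le t],\qquad 0<x<1.$$
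So $k'\le k$. Ironing also preserves the mean. If $w'\neq w$, then $\mathbb E\bar\psi'<\mathbb E\bar\psi$, so $k'<k$ on an interval and $\mathbb Ek'<\mathbb Ek$. Theorem 3 completes the proof. ∎

Part 1 does not depend on any definition of alignment. Among regular agents with the same profit distribution, the one who is better for the principal, to leading order, gets the smaller table.

For example, take uniform profits and $w(x)=e^{-\theta(1-x)}$ with $\theta\le1$. Then $\psi$ is nonincreasing, so $k$ is constant and $k^2=2\int_0^1ye^{-\theta y}dy$. For $\theta=-1,0,1$, the table has about $1.41\sqrt N$, $\sqrt N$ and $0.73\sqrt N$ projects respectively. The middle case recovers the cutoff $1-1/\sqrt N$ of [5, Lemma 1], now as an asymptotic optimum among all truthful mechanisms.

## 5 Bivariate normal payoffs

We now return to the family in which [5] found the ally principle. Let $b=\sqrt{2\log N}$, let $\bar\Phi$ be the standard normal tail, and write $o_P(1)$ for a term that tends to zero in probability.

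**Theorem 5.** *Fix $\rho\in(-1,1)$ and let $(f_N)$ be any asymptotically optimal sequence.*

1. *If $\rho<0$, then $R_N\sim(1-\sigma)b$ and $|f_N(p)|=N^{\rho^2+o_P(1)}$.*
2. *If $\rho=0$, then $R_N\sim(\log\log N)/b$ and $|f_N(p)|=(\log N)^{1+o_P(1)}$.*
3. *If $\rho>0$, then $R_N\sim(\log\log\log N)/b$. With probability tending to one, the agent chooses from*
$$T=\{i\in f_N(p):N\bar\Phi(p_i)\le e^{\sqrt b}\},$$
*and $|T|=(\log\log N)^{1+o_P(1)}$.*

*In each case, some sequence of single cutoffs is asymptotically optimal.*

Part 3 counts only $T$ because an ally's table can be padded with poor projects that he almost never takes.

The three cases have different causes. An opponent dislikes profitable projects, so a great many are needed before one of them beats the default. A neutral agent picks uniformly from the table, so the default must be diluted. An ally almost always prefers an excellent project to the default, so the principal only has to make sure that one is on the table. She cannot simply offer the best project, because her tables must be monotone. The appendix shows that a monotone table which usually contains very few good projects must too often contain none.

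**Corollary 6.** *Let $c_N(\rho)$ be a best single cutoff. If $-1<\rho<\rho'<1$ and $\rho\le0$, then $c_N(\rho)<c_N(\rho')$ for all sufficiently large $N$.*

*Proof.* The best single cutoffs are asymptotically optimal. Put $\lambda=N\bar\Phi(c_N(\rho))$. Apart from the default, the table size is binomial with mean $\lambda(N-1)/N$, and $|T|$ is binomial with mean $\min\{\lambda,e^{\sqrt b}\}(N-1)/N$. So $\lambda$ equals $N^{\rho^2+o(1)}$, $(\log N)^{1+o(1)}$ or $(\log\log N)^{1+o(1)}$ in the three cases of Theorem 5. Comparing these rates gives the claim. ∎

For $N=2$ the inequality goes the other way [5, Theorem 4].

## 6 Remarks

1. **Evidence about the default.** The mechanism $f_N^*$ can be run by delegation. The agent documents the default's profit, which sets a cutoff, and then proposes the default or a project that meets the cutoff. Under a cutoff mechanism, by contrast, the table size is independent of $p_N$. So for regular $F$, Theorem 3 shows that cutoff mechanisms can be asymptotically optimal exactly when $\bar\psi$ is constant. With uniform profits and $\theta=2$ it is not constant, because
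$$\bar\psi(0)\le e^{-2}<\tfrac14(1-3e^{-2})=\mathbb E\bar\psi.$$
For this distribution and all large $N$, no cutoff mechanism is optimal.

2. **Scope.** Theorems 3–5 concern expected profit and do not say how large $N$ must be for the reversal to appear. Theorem 5 does not rank two positive correlations against each other, since both give the same rates.

## 7 Conclusion

Under no-overselling, a larger table lets the principal use the agent's judgment, and it also keeps the agent away from the default. With two projects, the first motive determines how discretion responds to alignment. With many projects and regular payoffs, the second does, and a more aligned agent gets less discretion. In the normal model, opponents get far more effective discretion than neutral agents, who get far more than allies. Wide discretion therefore need not be a sign of trust.

## A Proofs for Section 4 (Many projects)

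For a nondecreasing $\kappa:[0,1]\to[0,\infty]$, define
$$J(\kappa)=\int\Big(\frac{\kappa(x)}{2\gamma}+\frac{\psi(x)}{\kappa(x)}\Big)dG(x),$$
where the integrand is $\infty$ if $\kappa(x)\in\{0,\infty\}$.

**Lemma 1.** *$J(\kappa)\ge L$, with equality exactly when $\kappa=k$ almost everywhere.*

*Proof.* By construction, $\int_0^x\psi\,dG\ge\int_0^x\bar\psi\,dG$. Equality holds at $x=1$ and at the endpoints of the level sets of $\bar\psi$. Writing the nonincreasing function $1/\kappa$ as a mixture of indicators of initial intervals gives
$$\int\frac{\psi}{\kappa}\,dG\ge\int\frac{\bar\psi}{\kappa}\,dG,$$
with equality for $\kappa=k$. Finally, $\kappa/(2\gamma)+\bar\psi/\kappa\ge k/\gamma$ pointwise, with equality exactly when $\kappa=k$. ∎

Let $P_i(S,p)$ be the probability that the agent picks $i$ from $S$, given the profits $p$. The next lemma is a version of the familiar link between extreme values and logit choice.

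**Lemma 2.** *As $|S|\to\infty$, uniformly in $p$ and $i\in S$,*
$$P_i(S,p)=(1+o(1))\frac{w(p_i)}{\sum_{j\in S}w(p_j)}.$$
*Moreover, there is $\beta>0$ such that $\beta/|S|\le P_i(S,p)\le1/(\beta|S|)$ for all $S$, $p$ and $i\in S$.*

*Proof.* Fix $\epsilon\in(0,1/2)$. Choose $\delta>0$ so that, whenever $s=Q_1(t)\in(0,\delta]$, we have for all $x$
$$(1-\epsilon)w(x)s\le Q_x(t)\le(1+\epsilon)w(x)s,\qquad 1-Q_x(t)\ge e^{-(1+2\epsilon)w(x)s}.$$
For $|S|\ge2$, put
$$M=\max_{j\in S\setminus\{i\}}a_j,\qquad U=Q_1(M),\qquad W=\sum_{j\in S\setminus\{i\}}w(p_j).$$
If $t$ is the least solution of $Q_1(t)=s$, then $U>s$ exactly when $M<t$. So for $0<s\le\delta$,
$$e^{-(1+2\epsilon)Ws}\le\mathbb P[U>s\mid p]\le e^{-(1-\epsilon)Ws}.$$
Now $P_i=\mathbb E[Q_{p_i}(M)\mid p]$, and
$$(1-\epsilon)w(p_i)\min\{U,\delta\}\le Q_{p_i}(M)\le(1+\epsilon)w(p_i)\min\{U,\delta\}+\mathbb I_{U>\delta}.$$
Taking expectations gives
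$$\frac{(1-\epsilon)w(p_i)}{(1+2\epsilon)W}\big(1-e^{-(1+2\epsilon)W\delta}\big)\le P_i\le\frac{(1+\epsilon)w(p_i)}{(1-\epsilon)W}+e^{-(1-\epsilon)W\delta}.$$
Both claims follow, since $w$ is bounded above and away from zero. ∎

Define the conditional loss
$$\ell(S,p)=\sum_{i\in S}P_i(S,p)(1-p_i).$$
Since $\mathbb E[1-\max_ip_i]=O(1/N)$, we have $r(f)=\mathbb E\,\ell(f(p),p)+O(1/N)$, uniformly in $f$.

To work on one probability space, draw an i.i.d. sequence $q_1,q_2,\dots$ from $G$ and put $p^N(x)=(q_1,\dots,q_{N-1},x)$. Call $q$ *typical* if, for every $t>0$,
$$\frac{\#\{i<N:\sqrt N(1-q_i)\le t\}}{\sqrt N}\to\gamma t.\tag{1}$$
Almost every $q$ is typical, by Chernoff's bound and Borel–Cantelli for rational $t$, and then by monotonicity in $t$. Because $w$ is continuous and positive with $w(1)=1$, (1) also holds with $\psi(q_i)$ in place of $1-q_i$.

**Lemma 3.** *Let $q$ be typical and $x<1$. Suppose $N\in S_N\subset[N]$ and $|S_N|/\sqrt N\to\kappa\in[0,\infty]$ along a subsequence. Then, along that subsequence,*
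$$\liminf\sqrt N\,\ell(S_N,p^N(x))\ge\frac{\kappa}{2\gamma}+\frac{\psi(x)}{\kappa}.$$

*Proof.* Lemma 2 gives
$$\ell(S,p)\ge\frac\beta{|S|}\sum_{i\in S}(1-p_i).\tag{2}$$
If $\kappa=0$, the default's term alone makes $\sqrt N\ell$ diverge. If $\kappa=\infty$, then for each $t$ the fraction of $S_N$ with $\sqrt N(1-p_i)>t$ tends to one, by (1). So the lower limit is at least $\beta t$ for every $t$.

Let $0<\kappa<\infty$. We may pass to a subsequence attaining the lower limit, and assume that this limit is finite. By (2), the average of $1-p_i$ over $S_N$ tends to $0$, so the average of $w(p_i)$ tends to $1$. Lemma 2 then gives
$$\sqrt N\ell=\frac{1+o(1)}{\kappa}\Big(\psi(x)+\sum_{i\in S_N\setminus\{N\}}\psi(q_i)\Big).\tag{3}$$
The sum equals
$$\int_0^\infty\frac{\#\{i\in S_N\setminus\{N\}:\sqrt N\psi(q_i)>t\}}{\sqrt N}\,dt.$$
By (1) and Fatou's lemma, its lower limit is at least $\int_0^\infty(\kappa-\gamma t)^+dt=\kappa^2/(2\gamma)$. ∎

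**Proof of Theorem 3.** *Lower bound.* For any tables $f_N$, put
$$\kappa_N(x)=\frac{|f_N(p^N(x))|}{\sqrt N},\qquad \Lambda_N(x)=\sqrt N\,\ell\big(f_N(p^N(x)),p^N(x)\big),\qquad J_N=\int\Lambda_N\,dG.$$
Fix a typical $q$. Each $\kappa_N$ is nondecreasing. By Helly's selection theorem, every subsequence has a further one along which $\kappa_N$ converges pointwise to some nondecreasing $\kappa$ with values in $[0,\infty]$. Along it, Lemma 3, Fatou's lemma and Lemma 1 give
$$\liminf J_N\ge J(\kappa)\ge L.\tag{4}$$
So $\liminf J_N\ge L$ almost surely. A second use of Fatou's lemma gives $\liminf\mathbb EJ_N\ge L$.

*Upper bound.* The tables $f_N^*$ are monotone because $k$ is nondecreasing. For typical $q$, (1) gives $\kappa_N(x)\to k(x)$. Formula (3) applies, and its sum tends to $\int_0^{k(x)/\gamma}\gamma t\,dt=k(x)^2/(2\gamma)$. Hence
$$\Lambda_N(x)\to\Lambda(x):=\frac{k(x)}{2\gamma}+\frac{\psi(x)}{k(x)}.$$
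Lemma 2 gives $\Lambda_N\le k(1)/\gamma+1/(\beta\kappa_N)$. This is bounded unless $\kappa_N<k(0)/2$. That event has probability $e^{-\Omega(\sqrt N)}$, and $\Lambda_N\le\sqrt N$ always. So $\mathbb EJ_N\to J(k)=L$, proving part 1.

*Table size.* Let $(f_N)$ be asymptotically optimal. Then $\mathbb EJ_N\to L$, while $\mathbb E(L-J_N)^+\to0$ by bounded convergence. So $J_N\to L$ in mean. It suffices to prove part 2 along subsequences on which $J_N\to L$ almost surely.

Along such a subsequence, (4) and Lemma 1 force every Helly limit to equal $k$ almost everywhere. As $k$ is continuous and the limit is monotone, they agree on $(0,1)$. So $\kappa_N(x)\to k(x)$ for almost every $(q,x)$.

It remains to show that $\kappa_N$ is uniformly integrable. Lemma 3 gives $\liminf\Lambda_N\ge\Lambda$ almost surely, and the means converge. So $\Lambda_N\to\Lambda$ in mean, and $\Lambda_N$ is uniformly integrable.

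Let $\bar g=\max g$. By Chernoff's bound, outside an event of probability $e^{-\Omega(\sqrt N)}$, for every integer $j\ge\sqrt N$ fewer than $j$ projects have $1-p_i\le j/(2\bar gN)$. Taking $j=\lfloor|f_N|/2\rfloor$ in (2) shows that $\kappa_N\le C(1+\Lambda_N)$ outside this event, for a constant $C$. Since $\kappa_N\le\sqrt N$ always, it is uniformly integrable. ∎

## B Proofs for Section 5 (Bivariate normal payoffs)

We use standard facts about normal extremes (see [4]). The maximum of $n$ independent standard normals is asymptotic to $\sqrt{2\log n}$, in mean and in probability. For fixed $s>0$, $\bar\Phi(sb)=N^{-s^2+o(1)}$. The normal hazard rate $h(t)$ is increasing, exceeds $t$, and is asymptotic to $t$.

Write $p^*=\max_ip_i$. "With high probability" means with probability tending to one.

**Proof of Theorem 5 for $\rho<0$.** Write $p_i=\rho a_i+\sigma Y_i$, where $Y_i$ is standard normal and independent of $a_i$. Since $\mathbb E\max_iY_i=\mathbb Ep^*$ and $\mathbb Ea_N=0$,
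$$r(f)=(1-\sigma)\mathbb Ep^*+\sigma\,\mathbb E\big[\max_iY_i-Y_d\big]+|\rho|\,\mathbb E[a_d-a_N].\tag{5}$$
The last two integrands are nonnegative, the second because the default is on the table. So $R_N\ge(1-\sigma-o(1))b$.

For the upper bound, take the single cutoff $sb$ with $0<s<\sigma$. A project with $\delta b\le a_i\le2\delta b$ and $\sigma Y_i\ge(s+2\delta)b$ meets this cutoff. The event has probability
$$N^{-\delta^2-(s+2\delta)^2/\sigma^2+o(1)},$$
and the exponent exceeds $-1$ for small $\delta>0$. With high probability, such a project exists and $a_N<\delta b$, so $d\ne N$. Hence
$$\mathbb Ep_d\ge sb\,\mathbb P[d\ne N]-\mathbb E|p_N|=(s-o(1))b.$$
Letting $s\uparrow\sigma$ slowly with $N$ proves the regret estimate and the claim about single cutoffs.

For an asymptotically optimal sequence, the last two terms of (5) are $o(b)$. So, in probability, $a_d/b\to0$ and $Y_d/b\to1$. It follows that $p_d/b\to\sigma$ and $Z_d/b\to|\rho|$. The $Z_i$ are independent of $p$, and hence of the table. Fix a small $\epsilon>0$.

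When $|f_N|\le N^{\rho^2-\epsilon}$, all $Z_i$ on the table are at most $b\sqrt{\rho^2-\epsilon/2}$, except with vanishing probability. As $Z_d/b\to|\rho|$, this case has vanishing probability.

Suppose instead that $|f_N|\ge N^{\rho^2+\epsilon}$. The expected number of projects with $p_i>\sigma b$ is at most $N^{\rho^2}$. So, except with vanishing probability, half of the table has $p_i\le\sigma b$, and one of these projects has $Z_i\ge b\sqrt{\rho^2+\epsilon/2}$. That project gives the agent at least
$$\sigma\big(\sqrt{\rho^2+\epsilon/2}-|\rho|\big)b.$$
As $a_d/b\to0$, this case also has vanishing probability. ∎

For $\rho\ge0$ we use the following notation. Put $u_i=N\bar\Phi(p_i)$, which is uniform on $(0,N)$, and put $A=e^{\sqrt b}$. Define $c(\lambda)$ by $N\bar\Phi(c(\lambda))=\lambda$. Then $\log(\lambda'/\lambda)=\int_{c(\lambda')}^{c(\lambda)}h$, and $c(\lambda)\sim b$ uniformly on $[1/A,A]$. Hence, uniformly over $1/A\le\lambda<\lambda'<N$,
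$$c(\lambda)-c(\lambda')\ge(1-o(1))\frac{\log(\lambda'/\lambda)}{b},\quad\text{with asymptotic equality if }\lambda'\le A.\tag{6}$$

The next lemma is where monotonicity of the table enters. Write $\log^+u=\max\{\log u,0\}$.

**Lemma 4.** *Let $A\le N/2$, let $f$ be any table mechanism, and let $T=\{i\in f(p):u_i\le A\}$. For every $s\ge0$,*
$$\mathbb P\Big[\sum_{i\in T}\log^+u_i\le s\Big]\le e^{2s+4}\,\mathbb P[T=\emptyset].$$

*Proof.* Fix $S\subset[N]$ with $|S|=j$. Let $B_S$ be the event, determined by $u_{-S}$, that $\mathbb P[T=\emptyset\mid u_{-S}]\ge2^{-j}$. By Markov's inequality, $\mathbb P[B_S]\le2^j\,\mathbb P[T=\emptyset]$.

Suppose $T=S$. Replacing all the $u_i$, $i\in S$, by values above $A$ lowers those profits. No project can then enter the table, so $T$ becomes empty. Such values have probability $(1-A/N)^j\ge2^{-j}$. Thus $T=S$ implies $B_S$.

The event $B_S$ is independent of $u_S$, and
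$$\mathbb P\Big[\sum_{i\in S}\log^+u_i\le s\Big]\le e^{2s}\big(\mathbb E\min\{1,u_1^{-2}\}\big)^j\le e^{2s}(2/N)^j.$$
Multiply the two bounds and sum over $S$, using $\sum_j\binom Nj(4/N)^j\le e^4$. ∎

**Proof of Theorem 5 for $\rho\ge0$.** If $\rho=0$, let $m=\log N$ and $T=f_N(p)$. If $\rho>0$, let $m=\log\log N$ and let $T$ be as in the theorem. Put $K=|T|$. We must show that $R_N\sim(\log m)/b$, and that asymptotically optimal sequences have $\mathbb P[d\in T]\to1$ and $K=m^{1+o_P(1)}$.

*Step 1: upper bound.* Use the single cutoff $c=c(2m)$. We have
$$\mathbb Ep^*\le c(1)+N\,\mathbb E(p_1-c(1))^+\le c(1)+1/c(1).$$
By (6), the regret is at most
$$(1+o(1))\frac{\log m}b+\mathbb E\big[(c-p_N)^+\,\mathbb I_{d=N}\big].$$

If $\rho=0$, the event $d=N$ is independent of $p_N$ and has probability $\mathbb E[1/K]\le1/(2m)$. The last term is then $O(b/m)=O(1/b)$.

If $\rho>0$, compare the default with the first other project on the table, if there is one. This gives
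$$\mathbb P[d=N]\le(1-2m/N)^{N-1}+\bar\Phi\big(\rho c/\sqrt{1+\sigma^2}\big)=O\big((\log N)^{-2}\big).$$
By Cauchy–Schwarz, the last term is again $O(1/b)$.

*Step 2: choice probabilities.* From now on, let $(f_N)$ be any sequence with regret $O((\log m)/b)$. Put $D_i=b(p^*-p_i)$, so that $\mathbb ED_d=O(\log m)$. Let $\mathcal E$ be the event that $1/\log m\le\min_iu_i\le\log m$. It holds with high probability. On $\mathcal E$, (6) gives, uniformly in $i$,
$$D_i\ge(1-o(1))(\log u_i-\log\log m).\tag{7}$$

If $\rho=0$, the agent chooses uniformly from $T$. Suppose $\rho>0$. If $\min_iu_i\le\sqrt A$ and $d\notin T$, then $D_d\ge\sqrt b/3$ by (6). Since $\sqrt b\ge e^{m/4}$, Markov's inequality gives, for large $N$,
$$\mathbb P[T=\emptyset]\le\mathbb P[d\notin T]\le e^{-\sqrt A}+O\big((\log m)/\sqrt b\big)\le e^{-m/5}.\tag{8}$$

On $\mathcal E$, any $i,j\in T$ have $|p_i-p_j|\le2/\sqrt b$, by (6). Exchanging $a_i$ and $a_j$ therefore changes the conditional law of $a$ by $O(b^{-1/2})$ in total variation. So the probabilities of choosing $i$ and $j$ differ by $O(b^{-1/2})=o(m^{-2})$. Consequently, for all $\rho\ge0$, uniformly on $\mathcal E$ and over $i\in T$,
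$$\mathbb P[d=i\mid p]=\frac{\mathbb P[d\in T\mid p]}K+o(m^{-2}).\tag{9}$$

*Step 3: the table is not too small.* We claim that $\mathbb P[K\le m^{1-\epsilon}]\to0$ for each $\epsilon>0$. Since $\mathbb ED_d=O(\log m)$, Markov's inequality reduces this to the following statement: outside an event of vanishing probability, $K\le m^{1-\epsilon}$ implies $\mathbb E[D_d\mid p]\ge m^\epsilon/150$.

If $\rho=0$, then $D_N\ge m$ with high probability, and $\mathbb E[D_d\mid p]\ge D_N/K$. This gives the statement.

If $\rho>0$, Lemma 4 with $s=m/20$, together with (8), shows that with high probability
$$\sum_{i\in T}\log^+u_i>\frac m{20}.$$
Also, with high probability, $\mathcal E$ holds and $\mathbb P[d\in T\mid p]\ge1/2$. Suppose that in addition $K\le m^{1-\epsilon}$. By (7), $\log^+u_i\le2D_i+\log\log m$, so $\sum_{i\in T}D_i\ge m/50$ for large $N$. By (9), each member of $T$ is chosen with probability at least $1/(3K)$. Hence $\mathbb E[D_d\mid p]\ge m/(150K)$, as required.

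*Step 4: large tables are costly.* Fix $s\in(0,2]$ and $\epsilon>0$. On $\mathcal E\cap\{K\ge m^s\}$, (9) shows that each member of $T$ is chosen with probability at most $2m^{-s}$. The expected number of projects with $u_i\le m^{s-\epsilon}$ is at most $m^{s-\epsilon}$. Therefore
$$\mathbb P\big[\mathcal E,\ K\ge m^s,\ d\in T,\ u_d\le m^{s-\epsilon}\big]\le2m^{-\epsilon}.$$
By (7), outside an event of vanishing probability, $K\ge m^s$ implies $D_d\ge(s-2\epsilon)\log m$.

Fix $\delta\in(0,1]$. Apply this with $s=1-\epsilon$ and with $s=1+\delta$, use Step 3, and let $\epsilon\downarrow0$. We obtain
$$b\,r(f_N)=\mathbb ED_d\ge\big(1+\delta\,\mathbb P[K\ge m^{1+\delta}]-o(1)\big)\log m.$$

With Step 1, this proves that $R_N\sim(\log m)/b$ and that the cutoffs $c(2m)$ are asymptotically optimal. For any asymptotically optimal sequence it also forces $\mathbb P[K\ge m^{1+\delta}]\to0$. Together with Steps 2 and 3, this completes the proof. ∎
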